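# Exact Planning for a Robot and a Noisy Helicopter Is Undecidable on General Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A ground robot must cross a map in which some places are independently blocked, and a helicopter can inspect these places with a noisy sensor. Planners make this problem finite by discretizing their beliefs. We ask whether the discretization can always be made exact. In our model the robot's map is an arbitrary undirected weighted graph, the helicopter flies between points of the plane, and its sensor has a fixed symmetric error rate. If every reading carries a positive fee, then logarithmically many belief values per place suffice, and comparing the optimal cost with a threshold is EXPTIME-complete. If the helicopter pays only for distance, then it is undecidable whether using it lowers the expected cost at all, so no computable discretization is exact. Both lower bounds concern exact optimality, not approximation.

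---

Likhachev, Gordon and Thrun [7] developed their MCP planner for a robot that is assisted by a helicopter. They observed that sensor noise creates cycles in the belief space, because one reading can cancel another. To obtain a finite MDP, they divided the range of each occupancy probability into intervals. This step looks harmless: the map is finite, the obstacles are independent and never move, and all motion has positive cost. One might expect that fine enough intervals would recover the optimal cost. We show that the answer depends on whether readings are free.

Without the helicopter, the task is a form of the Canadian traveller problem [11], which is PSPACE-complete [6]. Error-free remote sensing has also been studied [2, 6], and it leaves the belief space finite. General POMDPs are undecidable [8], but that proof stores a computation in a hidden state which the actions rewrite. For a hidden state that never changes there are approximation algorithms [3], and there is a recent undecidability result for robust MDPs [15]. In all these general models a reduction is free to design the transitions and the rewards. Here it is not. The helicopter may fly to any place at any time, no reading restricts its next move, and its costs are distances. Any computation it performs must be one that it chooses to perform.

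Our main step is to build a map on which certain sequences of readings exactly repay their flying cost, while all others lose a definite amount. Several ingredients are borrowed. Expected sampling cost can be written as a convex function of the final belief, following Wald [14] and Morris and Strack [10]. Rewards given by supporting lines of a convex function are proper scoring rules [12]. Aumann and Hart [1] showed that beliefs which move one coordinate at a time may need unboundedly many steps to reach a finite target set. Our test for equality of two counters follows an idea used for probabilistic automata [5].

## 1 Coordination with a Noisy Sensor

Fix a rational error rate $\eta\in(0,1/2)$ and a rational fee $\varphi\ge0$.

An instance has an undirected graph with positive rational edge costs, a start, a goal, and a set of other vertices called *places*. Some path from start to goal avoids all places. Each place $j$ is permanently blocked ($\theta_j=1$) or free ($\theta_j=0$), independently and with probability $1/2$ each. The places and the helicopter's base are called *sites*, and they lie at distinct rational points of the plane.

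The vehicles move one at a time. The robot sees the true status of the places adjacent to its vertex and cannot enter a blocked one. The helicopter starts at the base and flies from its site to any other site, at a cost equal to the distance. On each arrival at a place it may pay $\varphi$ for one reading, which is wrong with probability $\eta$, independently of everything else. The task ends when the robot is at the goal and the helicopter is at the base.

Write $v^*$ for the least expected cost, and $v_{\rm alone}$ for the least expected cost without flying. Charging only for motion, as in [7], corresponds to $\varphi=0$. Our ground maps are more general than the grids of [7]: they need not be planar, and their edge costs are not tied to the positions of the sites.

The *score* $x_j$ of a place is its number of "blocked" readings minus its number of "free" readings. Put $\lambda=(1-\eta)/\eta$. Given any history the statuses remain independent, and a place that the robot has not seen is blocked with probability

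$$p(x_j)=\frac{\lambda^{x_j}}{1+\lambda^{x_j}}.$$

The belief MDP thus has countably many states, finite action sets and nonnegative costs. Every such MDP has an optimal policy that is deterministic and stationary [13]. We consider only deterministic policies of finite cost, which make finitely many moves in expectation. When $\varphi=0$ we also assume that the helicopter stops at and reads every place that it reaches or flies over. This costs nothing, and the readings can be ignored.

## 2 The Construction

The construction has three levels. The ground map turns the robot's trip into a single decision with whatever payoffs we like. We choose the payoffs so that readings can break even but never profit. We then arrange that only prescribed sequences of readings break even.

### 2.1 Building the Ground Map

A *survey* consists of a base, some places, and a list of losses $L_\ell(\theta)$, written as multilinear polynomials with rational coefficients. The helicopter flies and reads as above, stops at the base, chooses $\ell$, and pays $L_\ell(\theta)$ in addition to its other costs. Surveys also have optimal policies, since we can make the losses nonnegative by adding a constant.

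**Lemma 1** *From a survey one can compute in polynomial time an instance and a rational $K$ such that $v^*-K$ is the optimal cost of the survey, and $v_{\rm alone}-K=\min_\ell E\,L_\ell(\theta)$.*

*Proof.* Let the survey have $k$ places, and write $L_\ell=\sum_{t=1}^N a_{\ell t}\prod_{j\in S_t}\theta_j$ over a common list of monomials. Put

$$M=2+\max_{\ell,t}2^t|a_{\ell t}|,\qquad D=k+2M+2,\qquad H=(N+1)D.$$

Edges have cost 1 unless stated otherwise. Join each survey place to the goal. For each $\ell$ add the following vertices and edges.

- A *lane* $z_1,\dots,z_{N+1}$ is a path with edges of cost $D$. Join $z_1$ to the start at cost $H$, and join $z_{N+1}$ to the goal.
- For each $t\le N$, a *branch* $w_1,\dots,w_{|S_t|+1}$ is a path. Join $w_i$ to the $i$th place of $S_t$, and join the last vertex to the goal at cost $M+2^ta_{\ell t}\ge2$.
- A new place, called a *gate*, is joined to $z_t$ and to the first vertex of branch $t$.

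Put the gates farther from every survey site than twice the total edge cost plus the diameter of the survey sites. Flying to a gate then costs more than finishing the task immediately, so an optimal policy never does it.

The *standard route* from $z_1$ enters the first free gate and leaves that branch through its first free place. If a lane or branch offers no such turn, the route follows it to its end. The robot can follow this route using its own sensor.

For every assignment of statuses, the standard route is a shortest path from $z_1$ to the goal. If gate $t$ is the first free gate, the route costs at most $tD$, which is the cost of merely reaching $z_{t+1}$. Within branch $t$, leaving later is no cheaper, since at least 2 remains to be paid from any vertex of the branch. Returning to the start costs $H$, which bounds the cost of every standard route. If no gate is free, returning is the only alternative.

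Gate $t$ is the first free gate with probability $2^{-t}$, and the last edge of its branch is then used exactly when $\prod_{j\in S_t}\theta_j=1$. Averaged over the gates, the standard route therefore costs $F(\theta)+L_\ell(\theta)$, where $F$ does not depend on $\ell$. Let $K=H+E\,F(\theta)$.

A survey policy followed by the standard route costs $K$ plus the survey cost. Conversely, take an optimal policy for the instance. The robot's first move selects a lane $\ell$ using survey readings only. From then on the robot pays at least $H$ plus the cost of the standard route, and the helicopter pays at least for a direct flight home. So the survey policy that copies the earlier flights, flies home and chooses $\ell$ costs at most $v^*-K$. The same argument applies without flights. ∎

### 2.2 Making Readings Pay for Themselves

We arrange the sites in a star. For $i=0,\dots,n$ let

$$d_i=\Big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\Big),\qquad t=i/n.$$

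These are rational unit vectors at mutual distance at least $1/n$. Put $R=3n$. One place, the *hub*, is at the origin. The base is at $Rd_0$, and $n$ places called *leaves* are at $(R+1)d_i$ for $i\ge1$. The segments from the hub to these sites are the *spokes*. When $\varphi=0$, the spoke of leaf $i$ may also carry a *counter place* at $Rd_i$.

Give the hub radius $r=R$, the leaves radius 1, and the other sites radius 0. The *slack* of a flight is its length minus the radii of its two ends. A flight along a spoke has slack 0. Every other flight has slack at least $R/n-2=1$.

Define

$$G(x)=\frac{x\,(2p(x)-1)}{1-2\eta}.$$

A *side* is a set of one or two consecutive integers in $[-2,2]$.

**Lemma 2** *There is a rational $\delta\in(0,1]$, and for each side $I$ an affine function $g_I$ with rational coefficients, such that $G(x)-g_I(p(x))$ is zero for $x\in I$ and at least $\delta$ for all other integers $x$.*

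*Proof.* The rational points $(p(x),G(x))$ lie on the graph of a positive multiple of $(2p-1)\ln\frac p{1-p}$. This function is strictly convex, with second derivative $1/(p(1-p))^2$. For $I=\{v,v+1\}$ take the line through the two corresponding points. For $I=\{v\}$ average the lines for $\{v-1,v\}$ and $\{v,v+1\}$. By convexity, the difference is positive at integers outside $I$ and grows with the distance from $I$. There are finitely many sides. ∎

A *box* specifies a side $I_j$ for the hub and for each leaf. Its loss is

$$L(\theta)=-\sum_j(2r_j+\varphi)\,g_{I_j}(\theta_j),\tag{1}$$

where $j$ ranges over the hub and the leaves. Consider a survey whose losses come from a list of boxes. Call a run *clean* if it flies only along spokes, reads the hub and the leaves on every arrival, and ends with its scores inside the box it chooses.

**Lemma 3** *Every policy costs at least $\delta\Pr(\text{the run is not clean})$. A policy whose run is almost surely clean costs exactly 0.*

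*Proof.* Let $N_j$ count the readings of $j$. Given $\theta$, the process $(2\theta_j-1)x_j-(1-2\eta)N_j$ is a martingale with bounded increments. Optional stopping, followed by conditioning on the final history, gives $E\,N_j=E\,G(x_j)$ for the final score $x_j$.

The length of the tour is its total slack plus $2r_j$ for each arrival at $j$. Let $N_j'$ count the arrivals without a reading. Since $g_I$ is affine, the expected cost is

$$E\Big[\text{total slack}+\sum_j2r_jN_j'+\sum_j(2r_j+\varphi)\big(G(x_j)-g_{I_j}(p(x_j))\big)\Big].$$

The bracket is zero on clean runs and at least $\delta$ on all others. ∎

### 2.3 Steering the Helicopter

From now on $x\in\mathbb Z^n$ is the vector of leaf scores and $h$ is the hub's score. Reading leaf $i$ changes $x$ to $x\pm e_i$.

A *diagram* is a set $Y\subseteq\{-2,\dots,2\}^n$ containing 0. Each $x\in Y$ has a set of *legal* leaves and a *phase* $\pi(x)\in\{0,1\}$, with $\pi(0)=0$. Some of the points without legal leaves are marked *terminal*. We require two properties of every $x\in Y$ and every leaf $i$.

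- If $i$ is legal at $x$, then both points $x\pm e_i$ are in $Y$, both have phase $1-\pi(x)$, and $i$ is legal at neither (**Property 1**).
- If $i$ is not legal at $x$, then some closed orthant with apex $x$ contains no $y\in Y$ with $y_i\ne x_i$ (**Property 2**).

The *exits* of the diagram are the score vectors

$$(x,\;3\pi(x)-1)\ \text{ for } x\in Y,\qquad (x,\;1-\pi(x))\ \text{ for terminal }x.$$

We may also choose to count $(0,0)$ as an exit. Take any list of boxes whose union is the set of exits. The intended behavior in the resulting survey is given in Figure 1.

```
01  if (0,0) is an exit, optionally go to line 07;
02  fly to the hub and read it;
03  while (h is 0 or 1) and (x is not terminal)
04      choose a legal leaf, fly out along its spoke and read it;
05      fly back along the spoke and read the hub;
06  fly to the base;
07  stop and choose a box containing (x,h);
```

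Figure 1: The protocol. A counter place on the chosen spoke is read once in each direction.

Under the protocol, $h=\pi(x)$ just before each hub reading. Just after it, $h$ is $3\pi(x)-1$ or $1-\pi(x)$. The first outcome has probability at least $\eta$ and ends the loop. So line 07 is reached only at exits, and a policy that always obeys the protocol is almost surely clean. If line 04 is reached with no legal leaf, every action counts as a departure from the protocol.

**Lemma 4** *Let $\gamma=\eta\,(\eta^2(1-2\eta))^{n+1}$. Every policy costs at least $\delta\gamma\Pr(\text{it departs from the protocol})$. A policy that never departs costs 0.*

*Proof.* Consider a history at which the hub and leaf scores lie in $[-2,2]$, and pick a direction for each of these places. The status that pushes a score in its chosen direction has posterior probability at least $\eta^2$. Given that status, the future readings, sampled in advance, form a biased random walk. It stays strictly on the chosen side of its starting value with probability $1-2\eta$. So with probability at least $\gamma/\eta$, every score that ever changes again stays strictly on its chosen side. We call this event an *escape*.

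By Lemma 3, it suffices to show that after a first departure the run is unclean with conditional probability at least $\gamma$. This is certain if the departure leaves the spokes, skips a reading or chooses a wrong box.

Suppose that any other departure occurs with $h\in\{-1,2\}$. To be clean, the run must read the hub again, because the base has no other neighbor along a spoke. An outward escape then leaves $h$ outside $[-1,2]$, where there are no exits.

Suppose instead that $h\in\{0,1\}$. The departure enters an illegal spoke, turns around at a counter place, flies to the base too early, or leaves the base again. Flying to the base too early does not allow a clean stop, since $(x,1-\pi(x))$ is then not an exit. So in every case a clean run takes another reading at the hub or a leaf. Using Property 1, the first such reading is of one of two kinds.

- *It reads an illegal leaf.* An escape into the orthant of Property 2 keeps $x$ out of $Y$ forever.
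- *It reads the hub while $h=1-\pi(x)$.* With probability at least $\eta$, the score moves to $2-3\pi(x)\in\{-1,2\}$. This is not an exit over $x$, so a clean run must continue and read the hub again. An outward escape rules this out as before.

Each case has probability at least $\gamma$. ∎

There is a simple way to obtain Property 2. Let $Q=\{0,1\}^n$. Choose a set of *live* points in $Q$, and legal leaves whose outcome inside $Q$ is again live. The other outcome of a legal reading lies at $\ell_1$ distance 1 from $Q$, and we call it a *failure*. A failure determines both the live point and the leaf that produced it. Let $Y$ consist of the live points and the failures, and make the failures terminal.

At $x\in Y$ take the orthant pointing away from $Q$. Its points satisfy

$$\operatorname{dist}(y,Q)=\operatorname{dist}(x,Q)+\|y-x\|_1.\tag{2}$$

If such a point is in $Y$ and $y_i\neq x_i$, then $x$ is live and $y$ is the failure of leaf $i$ at $x$. Hence $i$ is legal at $x$, which proves Property 2.

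## 3 Theoretical Properties of the Problem

### 3.1 Readings with a Fee

Let $W\ge\varphi$ be a rational upper bound on twice the total edge cost plus the diameter of the sites. From any reachable state the task can be finished at cost at most $W$: the robot returns to the start and takes a safe path, and the helicopter flies home.

**Theorem 1** *Fix rationals $\eta\in(0,1/2)$ and $\varphi>0$.*

> *(a) An optimal policy keeps every score in $[-B,B]$, where $B=\lceil\log_\lambda(2W/\varphi)\rceil$. So the $2B+3$ beliefs $0,1,p(-B),\dots,p(B)$ for each place give a finite MDP with value $v^*$.*
>
> *(b) Given an instance and a rational $K$, deciding whether $v^*\le K$ is EXPTIME-complete.*

*Proof of (a).* Suppose the helicopter has arrived at $j$, and the less likely status of $j$ has probability $\epsilon$. Let $V\le W$ be the optimal remaining cost if $j$ were known to have its likelier status. A policy attaining $V$ never pays to read $j$.

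We can decline the reading, follow that policy, and finish at cost at most $W$ if the robot ever sees the other status. By independence this costs at most $V+\epsilon W$. A reading is no more useful than learning $\theta_j$ exactly, so taking it costs at least $\varphi+(1-\epsilon)V\ge\varphi+V-\epsilon W$. Reading is therefore suboptimal when $\epsilon<\varphi/2W$, and this holds whenever $|x_j|\ge B$.

*Proof of (b), upper bound.* The MDP in (a) has exponential size and rational transition probabilities. Its costs involve square roots of polynomially many rationals. By Cramer's rule for an optimal stationary policy, $v^*-K$ is a rational combination of 1 and these roots, with coefficients of exponential bit length. Its algebraic degree is at most exponential. Liouville's inequality then shows that it is zero or has magnitude at least $2^{-2^{\rm poly}}$. We can round the distances to exponentially many bits and decide the question by linear programming.

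*Proof of (b), lower bound.* Consider a machine with finitely many states and finitely many bits, all initially 0.

- At an existential state, the player chooses an available arc. An arc labeled $(t,b,b')$ is available when bit $t$ equals $b$, and it sets that bit to $b'$. The player loses if no arc is available.
- At a universal state, an opponent chooses one of two arcs $a_+,a_-$, which leave the bits unchanged.
- At an accepting state, the player wins.

Alternating polynomial space equals EXPTIME [4], so deciding the winner is EXPTIME-hard. By adding a clock and intermediate states, we may assume that all plays are finite and that no arc joins a state to itself.

Create a leaf for each state and each arc, and call these the *control leaves*. Create also a leaf for each bit, and one *fork* leaf $f$. The live scores of the fork are $-1,0,1$, so $Q$ becomes $\{0,1\}^{n-1}\times\{-1,0,1\}$. Label the universal arcs $a_\pm$ by $(f,\pm1,0)$.

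The point 0 is live, and its only legal leaf is the initial state. The table lists the other live points. In it, $a$ is an arc from $q$ to $q'$ with label $(t,b,b')$. Bits that are not mentioned are arbitrary, and $x_f=0$ unless the row specifies otherwise.

| Control leaves with score 1 | Condition | Legal leaves |
|---|---|---|
| $q$ (existential) | | the available arcs |
| $q$ (universal) | | $f$ |
| $q$ (universal) | $x_f=\pm1$ | $a_\pm$ |
| $q$ (accepting) | | none; terminal |
| $q,a$ | $x_t=b\ne b'$ | $t$ |
| $q,a$ | $x_t=b'$ | $q$ |
| $a$ | | $q'$ |
| $a,q'$ | | $a$ |

Outcomes of legal readings that fall outside $Q$ are terminal failures. Make two copies of each state, recording the parity of the number of leaf readings so far. This gives a phase that alternates along legal readings and does not depend on the unmentioned bits. Property 1 can now be read off the table. The exits, from which we omit $(0,0)$, form a union of polynomially many boxes, since $\{0,1\}$ is a side.

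For Property 2, equation (2) applies unchanged when $x_f\ne0$. When $x_f=0$, point the orthant outward in the other coordinates and in a direction $s=\pm1$ along the fork. Equation (2) handles its points with $y_f=0$. Let $\bar x$ be the point of $Q$ nearest to $x$. For every other point of the orthant, the nearest point of $Q$ is $\bar x+se_f$. There are two cases.

- If $\bar x$ is not in the second row of the table, choose $s$ so that $\bar x+se_f$ is not live. Then none of these points is in $Y$.
- If $\bar x$ is in the second row, it has no failures, so $x=\bar x$ and the illegal leaf $i$ is not $f$. Choose $s$ with $a_s\ne i$. Then $i$ is illegal at $\bar x+se_f$, so none of these points with $y_i\ne x_i$ is in $Y$.

By Lemma 4, the optimal survey cost is at most 0 exactly when some policy never departs from the protocol. Such a policy plays the machine, with the fork readings acting as the opponent. Every play consistent with its choices has positive probability, so none can reach a losing state. Conversely, a winning strategy supplies a legal leaf whenever line 04 needs one. The losses (1) are affine and have polynomial size, so Lemma 1 completes the reduction. ∎

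### 3.2 Readings without a Fee

When $\varphi=0$, a counter place is read whenever the helicopter passes over it, so its score can grow without bound. We use these scores as memory.

**Theorem 2** *Fix a rational $\eta\in(0,1/2)$ and let $\varphi=0$. It is undecidable whether $v^*<v_{\rm alone}$. Consequently, no algorithm converts every instance into a finite MDP with real algebraic data and value $v^*$.*

We first describe what the helicopter can be made to do. A *scenario* is an assignment of statuses to the counter places. A *program* is a finite directed graph with a start node and no self-loops. Each arc $a$ has a rational *charge* $c_a$ that depends on the scenario. It may also *probe* one counter place.

An agent walks along the arcs, and pays the charge of each arc that it starts, without observing the amount. A probe gives it four readings of the probed place. Each arc is completed with a fixed probability in $(0,1/2]$, independently of the scenario and of these readings. The walk ends when an arc is not completed or a node has no outgoing arcs. The *value* of the program is the infimum of the expected total charge.

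**Lemma 5** *Let $\varphi=0$. From a program one can compute completion probabilities and a survey such that $\min_\ell E\,L_\ell(\theta)=0$, and the optimal survey cost is negative exactly when the program's value is negative.*

*Proof.* Create a leaf for each node and each arc, and put each counter place on the spoke of a further leaf of its own. Identify a point of $\{0,1\}^n$ with its set of leaves of score 1. At $\emptyset$ the legal leaf is the start node. An arc $a$ from $q$ to $q'$ contributes the live points and legal readings

$$\{q\}\to\{q,a\}\to\{q,a,j\}\to\{a,j\}\to\{a\}\to\{a,q'\}\to\{q'\},$$

where $j$ is the leaf of the probed place. If there is no probe, omit the two sets containing $j$. The terminal points are the failures and the sets $\{q\}$ for nodes without outgoing arcs. The phase is the parity of the sum of the leaf scores. Property 1 is immediate, and Property 2 follows from (2). Count $(0,0)$ as an exit, and make each exit a box.

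Policies that take off and obey the protocol are exactly the agents for the program. The two trips to $j$ give four readings. Completing an arc depends only on hub and leaf readings, whose distribution is determined by the hub and leaf scores.

The first reading of arc $a$ fails with probability $1/2$. Add $2\epsilon c_a$ to the losses of both exits over that failure. An obedient policy now costs $\epsilon$ times its expected total charge, or 0 if it stays at the base.

Let $C\ge1$ bound the magnitudes of the charges, and take $\epsilon=\delta\gamma/4C$. Suppose a policy departs with probability $P$. Replace its behavior from the first departure onward by any obedient continuation. One exists, because every nonterminal point has a legal leaf. This saves at least $\delta\gamma P$ by Lemma 4, and it changes the expected added loss by at most $4\epsilon CP=\delta\gamma P$. So departures never help.

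Finally, without flying, the box $(0,0)$ costs 0 and every other box costs at least $\delta\gamma-2\epsilon C>0$. ∎

*Proof of Theorem 2.* A *counter graph* is a finite directed graph with a start node and a halt node. Its arcs are labeled ${\rm inc}(k)$, ${\rm dec}(k)$ or ${\rm zero}(k)$, for $k\in\{1,2,3\}$, and none leaves the halt node. A path is *valid* if every ${\rm zero}(k)$ is preceded by equally many ${\rm inc}(k)$ and ${\rm dec}(k)$.

It is undecidable whether a valid path leads from start to halt. Indeed, halting is undecidable for two-counter machines [9], and only their check that counter $k$ is positive before a decrement needs simulation. For this we use

$${\rm dec}(k);\ \big({\rm dec}(k);{\rm inc}(3)\big)^*;\ {\rm zero}(k);\ \big({\rm dec}(3);{\rm inc}(k)\big)^*;\ {\rm zero}(3).$$

We build a program whose value is negative exactly when a valid halting path exists, whatever the completion probabilities are.

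**The program.** There are ten counter places: nine *registers* $u_{k1},u_{k2},u_{k3}$ and one extra place $u_0$. All charges vanish outside the following twelve scenarios.

- In $\alpha$, all registers are blocked and $u_0$ is free.
- In $\beta$, all registers are free and $u_0$ is blocked.
- For each register $u$, the scenario $\alpha_u$ differs from $\alpha$ only in that $u$ is free.
- In $\omega$, all ten places are free.

Write $[\sigma]$ for the indicator of scenario $\sigma$. Its posterior probability is proportional to its *weight* $w(\sigma)=\lambda^{\sum_u\sigma_ux_u}$, where $x_u$ is the score of counter place $u$.

To *tick* a register, the program probes that register and then probes $u_0$. After each probe the agent gives a *report* by choosing between two arcs. The arc "yes" continues, and the arc "no" leads to a dead end. A report is *truthful* if it is "yes" exactly when all four readings said "blocked."

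After a register probe put $(\sigma,\tau,\mu)=(\alpha,\beta,\lambda^3)$. After a probe of $u_0$ put $(\sigma,\tau,\mu)=(\beta,\alpha,\lambda^{-1})$. With $P_1=(1-\eta)^4$ and $P_0=\eta^4$, the charges are

$$c_{\rm yes}=-(1-P_1)[\sigma]+\mu(1-P_0)[\tau],\qquad c_{\rm no}=P_1[\sigma]-\mu P_0[\tau].\tag{3}$$

Put $\rho=\lambda^{-4}$, and translate the counter graph as follows.

- ${\rm inc}(k)$ ticks $u_{k1}$ twice and $u_{k2}$ once.
- ${\rm dec}(k)$ ticks $u_{k3}$ twice and $u_{k2}$ once.
- ${\rm zero}(k)$ is an arc with charge $[\alpha_{u_{k1}}]-2[\alpha_{u_{k2}}]+[\alpha_{u_{k3}}]$.
- From the halt node, one last arc leads to a dead end, with charge $-(1-\rho)^2[\omega]$.

Probing arcs have no charge. Let $C$ bound the magnitudes of the charges. After every arc insert a chain of $M$ arcs with no charge and no probe, where $2^M\ge48C\lambda^9/(\lambda-1)$.

**False reports do not help.** Consider the first false report on a run. Every earlier probe raised its place's score by 4, so $w(\alpha)=w(\beta)$ at the start of the current tick. Let $s\in\{-4,-2,0,2,4\}$ be the change in score during the latest probe. For both kinds of report, $\mu w(\tau)=\lambda^{3-s}w(\sigma)$.

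By (3), $c_{\rm yes}-c_{\rm no}=\mu[\tau]-[\sigma]$. If $Z$ is the total weight of all scenarios, this difference has conditional expectation

$$(\lambda^{3-s}-1)\,w(\sigma)/Z.$$

It is negative for $s=4$ and positive for $s\le2$. So the false report costs at least $(1-1/\lambda)w(\sigma)/Z$ more than the truthful one.

At this moment each of the twelve scenarios has weight at most $\lambda^8w(\sigma)$. After a register probe, this holds because $w(\beta)\le\lambda^4w(\alpha)$ and only the probed register can have a negative score, which is at least $-4$. After a probe of $u_0$, it holds because all register scores are nonnegative and $w(\alpha)\le\lambda^8w(\beta)$.

In any one scenario, the later charges have expected absolute sum at most $C(2^{-M}+2^{-2M}+\cdots)\le2^{1-M}C$. Any two continuations therefore differ in expected charge by at most

$$2\cdot12\lambda^8\cdot2^{1-M}C\;w(\sigma)/Z\ \le\ (1-1/\lambda)\,w(\sigma)/Z.$$

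Correcting the first false report and continuing truthfully does not increase the cost. We may thus restrict attention to truthful agents.

**Truthful reports have mean charge zero.** The probed place is blocked in $\sigma$ and free in $\tau$. A truthful report is "yes" with probability $P_1$ in the first scenario and $P_0$ in the second. By (3), its expected charge is zero in every scenario. Reaching the report from the start of the probe is independent of the four readings, and the series of expected charges converges absolutely. So reports contribute nothing to the total.

**Only a valid halting path profits.** A truthful agent continues only after four "blocked" readings. There is therefore a single continuing history, and the agent follows one finite or infinite path of the counter graph. Let $m_t$ be the probability that it starts step $t$ of this path and that the scenario is $\alpha$, counting the last arc from the halt node as a step. The numbers $m_t$ are positive and nonincreasing.

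After $i$ increments and $d$ decrements of counter $k$, its three registers have scores $8i$, $4(i+d)$ and $8d$. A zero test at step $t$ thus contributes

$$m_t(\rho^{2i}-2\rho^{i+d}+\rho^{2d})=m_t(\rho^i-\rho^d)^2\ \ge\ 0.$$

The last arc, if it is step $T$ and follows $N$ increments and decrements in all, contributes

$$-m_T(1-\rho)^2\rho^{3N}.$$

On a valid halting path every test contributes zero, so the total is negative. On a path that does not halt, the total is nonnegative. On an invalid halting path some test has $i\ne d$, and it contributes at least

$$m_t(1-\rho)^2\rho^{2\min(i,d)}\ \ge\ m_T(1-\rho)^2\rho^{3N},$$

so the total is again nonnegative.

By Lemmas 5 and 1, $v^*<v_{\rm alone}$ exactly when a valid halting path exists. In these instances $v_{\rm alone}$ is the computable rational $K$. A finite MDP with real algebraic data can be solved exactly and its value compared with $K$, which gives the second claim. ∎

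## 4 Discussion

The cycles that sensor noise creates are enough to carry out computation. Since one reading can cancel another, the belief about a place can serve as a rewritable bit. With a fee this memory is bounded, and beliefs spaced evenly in log-odds give an exact finite model. Even then, Theorem 1 and the time hierarchy theorem rule out a polynomial-time exact planner, with no complexity assumption. Without a fee, the places that the helicopter passes on its way supply unbounded memory.

These results do not rule out approximation. If $c$ is the least cost of a move, an optimal policy makes at most $W/c$ moves in expectation. Abandoning it after $t$ moves loses at most $W^2/(ct)$, so finite-horizon planning approximates $v^*$ to any accuracy.

Three cases are not settled here. Our ground maps need not be planar, so the lower bounds do not cover two-dimensional grids. The instances of Theorem 2 contain collinear places, so that theorem does not cover sites in general position. Finally, if false positives and false negatives have different rates, a fee still bounds the log-odds, but infinitely many beliefs can fit within the bound. We do not know whether that problem is decidable.
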